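# Identify the Nash Equilibrium with the Fewest Wasted Pulls

Claude

*Autonomous unpublished manuscript*

## Abstract

A strict pure Nash Equilibrium of a zero-sum game with random payoffs is certified by the arms in its own row and column. Every other pull is spent on search alone. Zhou, Li and Zhu (2017) left open how many such wasted pulls are necessary. We determine their minimax number up to universal constant factors, for every size of game and every list of gaps. This number does not depend on the confidence. It is governed by the player whose smallest gap is larger, and the smaller gaps of her opponent enter only through a logarithm. One δ-PAC algorithm, which knows none of the gaps, attains the bound and has optimal sample complexity within a constant factor as δ → 0. The method also gives, for every horizon, the minimax number of rounds in which one player misses her equilibrium strategy.

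## 1. Introduction

Suppose that an $m\times n$ zero-sum game can be observed only through noisy samples of its entries, called arms, and that it has a strict pure Nash Equilibrium (NE) $s^*$. Certifying $s^*$ involves only the set $nei(s^*)$ of arms in its row or column. A learner does not know this set in advance, so some pulls fall outside it. We call them *wasted*.

Zhou et al. (2017) introduced this model. They showed that certification takes order $H\log(1/\delta)$ pulls, where $H$ is the sum of the inverse squared gaps along $nei(s^*)$. They also observed that the expected waste can stay bounded as $\delta\to0$, and they asked for tighter bounds on it.

Their two bounds are far apart. Take an $n\times n$ Gaussian game in which every deviation costs player 1 the amount $1$ and costs player 2 a small amount $\beta$. Their lower bound is at most $(n-1)^{-2}$, and their upper bound is at least of order $n^2/\beta^2$. The later algorithm of Maiti et al. (2024) gives $n/\beta^2$ up to logarithms. We show that the answer is $\Theta(n\log(e/\beta))$.

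**Contributions:** Let $a$ and $b$ list the gaps of the two players, named so that $\alpha=\min a\ge\beta=\min b$. For a list $g$, let $H(g)\asymp\sum_i g_i^{-2}$, and let $\Gamma(g)$ be $H(g)$ times one plus the gap entropy (Section 2.2). We prove that for every $\delta\le1/10$, the minimax expected waste over games with gaps at least $a$ and $b$ is, up to universal constants,

$$W(a,b)=\Gamma(a)+\Gamma(b\vee\alpha)+H(a)\log\Big(1+\frac{\Gamma(b)}{H(a)}\Big).\tag{1}$$

The first two terms are the cost of finding the equilibrium row. For this purpose the columns need to be resolved only to accuracy $\alpha$. The third term is the cost of trusting that row. Finding the column takes about $\Gamma(b)$ further pulls, which may be wasted if the row is wrong. So the other rows must be rechecked, and these checks are themselves wasted while the column is unknown.

Section 3 proves the lower bound (Theorem 1). Section 4 gives one algorithm that attains (1) for all $a,b$ at once (Theorem 3). Section 5 gives the corresponding law for the mistakes of a single player (Theorem 4).

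**Related work:** Maiti et al. (2024) identify the NE with $O(H\log(mn)\log(mn\log H/\delta))$ pulls in total, with probability $1-\delta$. Ito et al. (2025) and Abe et al. (2026) study instance-dependent regret, which also charges unilateral deviations and grows with the horizon. Saad et al. (2026) separate exploration from certification for Condorcet winners. In dueling bandits the waste is the binary weak regret, and weak regret can be kept bounded (Chen & Frazier, 2017; Saad et al., 2024). There $a=b$, so the asymmetry in (1) does not appear.

Several of our tools have earlier sources. Gap entropy is due to Chen & Li (2016), and Lemma 1 adapts arguments of Farrell (1964) and Chen et al. (2017). The logarithmic lower bound follows the method of Lai & Robbins (1985) in the form of Garivier et al. (2019). Eliminating a row or a column by comparison with a threshold is standard without noise (see Dallant et al., 2024). Letting winners accumulate credit appears in Chen & Frazier (2017) and Assadi & Wang (2020). Confidence levels that depend on the budget, and the bandit learner we use, come from Audibert & Bubeck (2010). Proposing a candidate and then verifying it follows Karnin (2016).

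## 2. Preliminaries

### 2.1. Basic settings

**Games.** Let $m,n\ge2$. A pull of arm $(i,j)$ returns its mean $\mu_{ij}\in[-2,2]$ plus independent, centered, 1-sub-Gaussian noise. Player 1 picks the row and maximizes. An arm is a NE if its mean is smallest in its row and largest in its column.

A NE $s^*=(i^*,j^*)$ with value $v=\mu_{i^*j^*}$ is *strict* if the row gaps $v-\mu_{ij^*}$ ($i\ne i^*$) and the column gaps $\mu_{i^*j}-v$ ($j\ne j^*$) are positive. It is then the only NE, because any NE $(i,j)$ satisfies $\mu_{ij}\le\mu_{ij^*}\le v\le\mu_{i^*j}\le\mu_{ij}$. The *transposed* game $-\mu^\top$ exchanges the players.

**Algorithms.** An algorithm pulls arms adaptively, stops after $\tau$ pulls, and recommends an arm or *none*. It is δ-PAC if, on every game with a strict NE or with no NE, it stops almost surely and is correct with probability at least $1-\delta$. We write $N_w$ for its number of pulls outside $nei(s^*)$.

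### 2.2. Basic assumptions and notations

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide universal constants only.

Let $g$ be a list of numbers in $(0,1]$. An entry has *scale* $k\ge0$ if it lies in $(2^{-k-1},2^{-k}]$. Let $H_k(g)$ be $4^k$ times the number of entries of scale $k$, and let $n_k(g)$ count the entries of scale at least $k$. Define

$$H(g)=\sum_kH_k(g),\qquad \Gamma(g)=\sum_kH_k(g)\log\frac{eH(g)}{H_k(g)},$$

where empty scales contribute zero. Then $H(g)\le\sum_ig_i^{-2}\le4H(g)$ and $H(g)\le\Gamma(g)\le H(g)\log(eH(g))$. The list $g\vee x$ has entries $\max(g_i,x)$.

A list *dominates* $g$ if, after reordering, it is entrywise at least $g$. For lists $a,b$ of lengths $m-1,n-1$, let $\mathcal G(a,b)$ be the class of games with a strict NE whose row gaps dominate $a$ and whose column gaps dominate $b$. The means outside $nei(s^*)$ are arbitrary. Throughout, $\alpha=\min a$ and $\beta=\min b$.

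## 3. Lower bound

In this section the noise is standard Gaussian. We round every entry of $a$ and $b$ up to a power of two. This keeps $W$ unchanged and shrinks $\mathcal G(a,b)$.

We first hide two good arms among decoys. Let $g$ be a list of $M-1$ powers of two with minimum $\gamma=2^{-K}$. Put $\theta=10^{-2}$ and $\eta=10^{-4}$. A *decoy gap* equals a uniformly chosen entry of $g$ with probability $\theta$, and equals $1$ otherwise. The *reference bandit* has $M$ arms. Two *core* arms, at uniformly random positions, have mean $0$. The other means are the negatives of independent decoy gaps.

**Lemma 1.** *There is a universal $c_*\in(0,1)$ such that:*

*(i) a policy making at most $c_*\Gamma(g)$ pulls of the reference bandit pulls the core arms more than $\eta/\gamma^2$ times with probability at most $\eta$;*

*(ii) with probability at least $1-\theta$, the decoy gaps together with $\gamma$ dominate $g$.*

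*Proof.* (i) Suppose that a policy with at most $T$ pulls violates the conclusion. Tag one core arm at random, and let $N$ count its pulls. With $p=\eta/2$, the reference law $P$ satisfies $P(N>p4^K)\ge p$.

For each nonempty scale $k$, let $P_k$ be the law in which the tagged mean is changed to $-2^{-k}$. Put $x_k=4^{-k}\mathbb E_kN$. If the tagged arm is turned into a random decoy, it is a uniform choice among $M-1$ decoys, so it receives at most $T/(M-1)$ pulls in expectation. Hence

$$\theta\sum_kH_k(g)x_k\le T.\tag{2}$$

Let an event $A$ depend on the tagged arm only through its first $\lfloor t\rfloor$ rewards. Cauchy–Schwarz for the Gaussian likelihood ratio gives $P(A)^2\le e^{t4^{-k}}P_k(A)$, and likewise with $P$ and $P_k$ exchanged. With $q=p^2/4$, we get $P_k(N>p4^k)\ge2q$. In particular $x_k\ge2pq$.

By Markov's inequality, the event $A_k=\{p4^k<N\le4^kx_k/q\}$ has $P_k(A_k)\ge q$. Therefore $P(A_k)\ge q^2e^{-x_k/q}$. On the other hand, for every outcome,

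$$\sum_k\frac{\mathbb 1[A_k]}{x_k}\le\sum_{k:\,4^k<N/p}\frac{4^k}{qN}\le\frac4{3pq}.$$

Take expectations and use $x_k\le e^{x_k/q}$ to obtain $\sum_ke^{-2x_k/q}\le Z:=4/(3pq^3)$. For the weights $\pi_k=H_k(g)/H(g)$, Jensen's inequality gives

$$\sum_k\pi_k\log(1/\pi_k)\le\log Z+\frac2q\sum_k\pi_kx_k.$$

Since $x_k\ge2pq$, this shows $\Gamma(g)\lesssim\sum_kH_k(g)x_k$. By (2), $T\gtrsim\Gamma(g)$.

(ii) Let $X_k$ count the decoy gaps of scale at least $k$. Domination holds if $X_k<n_k(g)$ for $1\le k\le K$. In this range $X_k/n_k(g)$ is a nonnegative martingale in $k$ with mean at most $\theta$. It reaches $1$ with probability at most $\theta$. □

**Lemma 2.** *(i) Let $g=a\vee\beta$ or $g=b\vee\alpha$. There is a prior on $\mathcal G(a,b)$ such that any procedure which makes at most $c_*\Gamma(g)$ pulls and then names an arm misses $nei(s^*)$ with probability at least $0.23$.*

*(ii) For any $g$ as above, there is a prior on vectors $w\in[0,1]^M$ with one zero coordinate, whose other coordinates dominate $g$, with the following property. Any procedure making at most $c_*\Gamma(g)$ pulls of the bandit with means $w$ fails to name the zero with probability at least $0.48$.*

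*Proof.* (i) By transposition it suffices to treat $g=a\vee\beta$. Identify the rows with the arms of the reference bandit. Give each row its reference mean in columns 1 and 2, and mean $1$ in all other columns. Call this law $P^\circ$.

Now choose $i^*$ among the two core rows and $j^*\in\{1,2\}$ uniformly. Write $i',j'$ for the other choices, and change two means to

$$\mu_{i^*j'}=\gamma,\qquad\mu_{i'j^*}=-\gamma.$$

Since $\gamma\ge\beta$, the game is in $\mathcal G(a,b)$ on the event of Lemma 1(ii).

For each of the four choices $\omega$, let $A_\omega$ be the event that the $2\times2$ core block is pulled at most $\eta/\gamma^2$ times and the named arm is outside row $i^*$ and column $j^*$. Every arm is outside for at least one $\omega$. So Lemma 1(i) gives $\sum_\omega P^\circ(A_\omega)\ge1-\eta$.

Stop the experiment just before it would exceed $\eta/\gamma^2$ pulls of the block. The KL divergence from $P^\circ$ to the law for $\omega$ is then at most $\eta/2$. By Pinsker's inequality, the probability of $A_\omega$ changes by at most $\sqrt\eta/2$. After conditioning the prior on the event of Lemma 1(ii), the probability of a miss is at least $(1-\eta)/4-\sqrt\eta/2-\theta>0.23$.

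(ii) Reverse the signs of the reference bandit and raise a random core arm to $\gamma$. The same argument, with two choices, gives $(1-\eta)/2-\sqrt\eta/2-\theta>0.48$. □

**Theorem 1.** *Let $\alpha\ge\beta$ and $\delta\le1/10$. Every δ-PAC algorithm satisfies*

$$V:=\sup_{\mathcal G(a,b)}\mathbb E[N_w]\gtrsim W(a,b).$$

*Proof.* **The first two terms.** Use the prior of Lemma 2(i), and fix $t\le c_*\Gamma(g)+1$. Run the algorithm for at most $t-1$ pulls. Name its recommendation if it has stopped, and its next arm otherwise. By Lemma 2(i), the $t$-th pull is made and is wasted with probability at least $0.23-\delta\ge0.13$. Summing over $t$ gives $V\gtrsim\Gamma(g)$. This applies to $g=a\vee\beta=a$ and to $g=b\vee\alpha$.

**The third term.** Draw $w$ from Lemma 2(ii) with $g=b$, and let $j^*$ be its zero. Number the rows $0,\dots,m-1$ and put $a_0=0$. Under $P$ the means are $\mu_{ij}=w_j-a_i$. Under $Q_i$, for $i\ge1$, row $i$ is changed to $w_j+a_i$. All these games are in $\mathcal G(a,b)$. The NE is $(0,j^*)$ under $P$ and $(i,j^*)$ under $Q_i$.

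Let $T=\lfloor c_*\Gamma(b)\rfloor+1$. Let $\sigma$ be the first time at which one of the following holds:

- $T$ pulls have been made;
- the algorithm stops;
- some column has $P$-posterior probability above $0.9$ of being $j^*$.

When $\sigma<T$, name the column with large posterior or, failing that, the recommended column. This procedure needs at most $T-1$ pulls and errs with probability at most $0.1+\delta+P(\sigma=T)$. Lemma 2(ii) gives $P(\sigma=T)\ge0.28$.

Among the first $\sigma$ pulls, let $N_i$ count those in row $i$. Let $Y$ count those in row $0$ and outside column $j^*$. Under $P$, each of the first $\sigma$ pulls misses column $j^*$ with conditional probability at least $0.1$. Under $Q_i$, all pulls counted by $Y$ are wasted. Thus

$$\sum_{i\ge1}\mathbb E_PN_i\le10V,\qquad\mathbb E_PY\ge0.028T-V,\qquad\mathbb E_{Q_i}Y\le V.\tag{3}$$

We show that (3) implies $V\gtrsim H(a)\log(1+T/H(a))$. This is clear if $V\ge e^{-70}T$, so assume otherwise. For a $[0,1]$-valued variable $X$, data processing gives

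$$KL(P,Q)\ge\mathbb E_PX\cdot\log(1/\mathbb E_QX)-\log2$$

(Garivier et al., 2019). Apply it to $X=Y/T$ and the joint laws of $w$ and the history up to $\sigma$:

$$2a_i^2\,\mathbb E_PN_i\ge0.02\log(T/V)-\log2\ge0.01\log(T/V).$$

Summing over $i$ gives $\log(T/V)\le2000V/H(a)$. Hence

$$\log\Big(1+\frac T{H(a)}\Big)\le\frac V{H(a)}+\log\frac TV\le\frac{2001V}{H(a)}.$$

Finally, $T\ge c_*\Gamma(b)$ and $\log(1+c_*x)\ge c_*\log(1+x)$. □

The proof looks at a bounded number of pulls, whose law is continuous in the means. After a shift by $-1/2$ and a small perturbation, it also applies to games with distinct means, as assumed by Zhou et al. (2017).

## 4. Algorithms

The algorithm doubles a budget $B$ for *waste*. For each $B$ it proposes a row and searches that row for the equilibrium column. This search may take far more than $B$ pulls. Meanwhile an audit of the other rows makes a long stay in a wrong row unlikely.

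### 4.1. Duels and learners

Put $\epsilon_k=2^{-k}$ and $\zeta=e^{-15}$. A *duel* of row $i$ and column $j$, at scale $k$ with threshold $t$, pulls $(i,j)$ exactly $30720\cdot4^k$ times. The row loses if the average is at most $t$, and otherwise the column loses. If $|\mu_{ij}-t|\ge\epsilon_k/32$, the side favored by $\mu_{ij}$ loses with probability at most $\zeta$.

The *score* of a strategy starts at $0$. It rises by $1$ with each loss and falls by $1/4$ with each win.

**Lemma 3.** *If a strategy loses each of its duels with conditional probability at most $\zeta$, its score ever reaches $\lambda$ with probability at most $e^{-14\lambda}$.*

*Proof.* Since $\zeta e^{14}+e^{-14/4}<1$, the process $\exp(14\cdot\text{score})$ is a supermartingale. Apply the maximal inequality. □

A *learner* chooses among $L$ strategies by mirror descent with potential $-2\sum_j\sqrt{p_j}$, uniform initial distribution and step $\xi=\zeta/\sqrt L$. It draws $J$ from its current distribution $p$ and uses the loss estimate $\hat\ell_j=\mathbb 1[J=j\text{ and }J\text{ loses}]/p_j$.

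**Lemma 4.** *Let a learner play a bounded random number $N$ of duels, where the past decides whether another duel takes place. Let $q_t(j)$ be the conditional probability that strategy $j$ would lose duel $t$. For every fixed $j$,*

$$\mathbb E[\text{duels lost by the learner}]\le\mathbb E\sum_{t\le N}q_t(j)+\zeta\,\mathbb EN+2L/\zeta.$$

*Proof.* The Bregman divergence is $d(u,p)=\sum_l(\sqrt{u_l}-\sqrt{p_l})^2/\sqrt{p_l}$. The unprojected update is $\tilde p_l^{-1/2}=p_l^{-1/2}+\xi\hat\ell_l$. Its projection $p'$ satisfies

$$\xi\langle p-e_j,\hat\ell\rangle\le d(e_j,p)-d(e_j,p')+d(p,\tilde p).$$

Here $d(p,\tilde p)\le\xi^2\sum_lp_l^{3/2}\hat\ell_l^2$, which has conditional mean at most $\xi^2\sqrt L$. Initially $d(e_j,p)\le2\sqrt L$. Sum over the duels and take expectations. □

### 4.2. A racing procedure

**Algorithm 1: Race$(R,C,B,r)$**, for a row set $R$, a column set $C$, a budget $B$ and $r\ge1$.

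Set $z=0$. For phases $k=0,1,\dots$, with all duels at scale $k$:

1. Put $U=4^k(|R|+|C|)$ and $\lambda=r+\log(1+B/U)$. Charge $\lambda U$. If the total charge exceeds $B$, return. Otherwise record $C_k=C$.
2. For each threshold $t=z+l\epsilon_k/32$, with integer $|l|\le65$, reset all scores. While some row and some column both have score below $\lambda$, let such a pair duel with threshold $t$. Call $t$ *high* if a row is left with score below $\lambda$. After all these tests, replace $z$ by the largest high threshold, if there is one. Record $z_k=z$.
3. Put $R'=R$, reset the scores, and start a learner on $C$. Repeat $\lceil160\lambda(|R|+|C|)/\zeta\rceil$ times, or until $|R'|=1$: a uniformly random row of $R'$ duels the learner with threshold $z-\epsilon_k/2$, and is removed if its score reaches $\lambda$.
4. Obtain $C'$ symmetrically, with a learner on $R$ and threshold $z+\epsilon_k/2$. Then set $(R,C)=(R',C')$.

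The *depth* of a race is its last completed phase, or $-1$ if there is none.

Suppose that the subgame $R\times C$ has a NE $(i^\circ,j^\circ)$, possibly not strict, with value $v^\circ$. This always holds for a single row or column. Fix one such NE. The race is *sound* if it never removes $i^\circ$ or $j^\circ$ and every $z_k$ satisfies $|z_k-v^\circ|\le\epsilon_k/16$.

**Lemma 5.** *A race makes $O(B)$ pulls. If its subgame has a NE, it is sound with probability at least $1-e^{-3r}/100$.*

*Proof.* Each duel in line 2 raises the sum of the scores by $3/4$, and every score stays below $\lambda+1$. So a phase makes $O(\lambda U)$ pulls.

Assume that the earlier phases were sound. Then $|z-v^\circ|\le2\epsilon_k$ at the start of phase $k$. By Lemma 3 for $i^\circ$, a threshold $t\le v^\circ-\epsilon_k/32$ is high except with probability $e^{-14\lambda}$. By Lemma 3 for $j^\circ$, a threshold $t\ge v^\circ+\epsilon_k/32$ is high with probability at most $e^{-14\lambda}$. If none of the 131 tests fails in these ways, then $|z_k-v^\circ|\le\epsilon_k/16$. Lemma 3 then also protects $i^\circ$ in line 3 and $j^\circ$ in line 4.

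The phase thus fails with conditional probability at most $133e^{-14\lambda}\le e^{-3r}U/(100B)$. The values $U$ of the completed phases sum to at most $B$. □

To bound the charges, define

$$\phi(u)=u\big(r+\log(1+B/u)\big),\qquad\Phi(g)=\sum_h\phi(H_h(g)),$$

with $\phi(0)=0$. The function $\phi$ is increasing, concave and subadditive. Using $\log(1+x)\le\sqrt x$ for the first bound, and $H_h\ge1$ on nonempty scales for the second,

$$\Phi(g)\le\Gamma(g)+rH(g)+\sqrt{BH(g)},\qquad\Phi(g)\le H(g)\big(r+\log(1+B)\big).\tag{4}$$

Also $\phi(xu)\le x\log(e/x)\phi(u)$ for $0<x\le1$. With subadditivity, this shows that

$$u_k\lesssim\sum_h4^{-|k-h|}H_h(g)\ \text{ for all }k\quad\Longrightarrow\quad\sum_k\phi(u_k)\lesssim\Phi(g).\tag{5}$$

**Lemma 6.** *Let the game be in $\mathcal G(a,b)$, and let $K$ be the largest scale in $a$.*

*(i) On $[m]\times[n]$ or $\{i^*\}\times[n]$, the probability that a race is sound and has depth below $K+2$ is $O\big((\Phi(a)+\Phi(b\vee\alpha))/B\big)$. The probability that it is sound, has depth at least $K+2$ and keeps a row other than $i^*$ is at most $1/256$.*

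*(ii) On $\{i^*\}\times[n]$, the probability that a race is sound and keeps a column other than $j^*$ is $O(\Phi(b)/B)$. The symmetric statement holds on $[m]\times\{j^*\}$.*

*Proof.* Call a row *bad at scale $k$* if its gap exceeds $\epsilon_k$. At most $n_k(a)$ rows other than $i^*$ are not bad.

Consider line 3 of a phase that has been sound so far. Let $\sigma$ count its duels until the line ends or fewer than half of the rows in $R'$ are bad. Column $j^*$ loses to a bad row with probability at most $\zeta$. By Lemma 4, the learner's number $X$ of losses in these duels satisfies

$$\mathbb EX\le0.6\,\mathbb E\sigma+2|C|/\zeta.$$

The row scores sum to $\sigma-\frac54X\le2\lambda|R|$. Hence $\mathbb E\sigma\le10\lambda(|R|+|C|)/\zeta$. By Markov's inequality, with probability at least $15/16$ the bad rows become a minority or only one row is left. If $i^*$ survives, at most $2n_k(a)$ other rows then remain. Since $n_{K+1}(a)=n_{K+2}(a)=0$, the bound $1/256$ follows.

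Let $x_k$ count the rows other than $i^*$ at the start of phase $k$. Set it to zero if an earlier phase was unsound or was not completed. Define $y_k$ likewise for the columns. We have shown that $\mathbb Ex_{k+1}\le2n_k(a)+\mathbb Ex_k/16$, and $x_0\le n_0(a)$. An entry of scale $h$ therefore contributes at most $3\cdot16^{-\max(k-1-h,0)}$ to the bound on $\mathbb Ex_k$. So

$$4^k\mathbb Ex_k\lesssim\sum_h4^{-|k-h|}H_h(a).$$

The same holds for $y_k$ with $b$. For $k\le K+2$ it also holds with $b\vee\alpha$, since an entry of scale above $K$ contributes $O(4^k)$ to $4^k\mathbb Ey_k$. Jensen's inequality and (5) give

$$\sum_k\mathbb E\phi(4^kx_k)\lesssim\Phi(a),\quad\sum_k\mathbb E\phi(4^ky_k)\lesssim\Phi(b),\quad\sum_{k\le K+2}\mathbb E\phi(4^ky_k)\lesssim\Phi(b\vee\alpha).$$

In a sound race the charge of phase $k$ is $\phi(4^k(x_k+y_k+2))$. Moreover $\sum_{k\le K+2}\phi(2\cdot4^k)\lesssim\Phi(a)$ by (5). Markov's inequality proves (i).

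On the event in (ii), every charged phase has $x_k=0$ and $y_k\ge1$. Thus $3\sum_k\phi(4^ky_k)>B$, and Markov's inequality applies again. □

### 4.3. An audit procedure

Repeating the race to gain confidence in a row would pay the first two terms of (1) each time. The audit pays them once. It keeps its scores and learners between calls, and its cost bound grows by only $O(H(a))$ per level of confidence.

An audit is set up with a row $\hat\imath$, a number $z$, a budget $B$, and column sets $C_0,\dots,C_D$ with $\sum_k4^k|C_k|\le B$. Scale $k$ has its own learner on $C_k$. Each row $i\ne\hat\imath$ has a separate score at each scale. If $i$ is the $q$-th row to visit scale $k$, it receives the offset

$$\ell_{ik}=\log\big(1+B/(q4^k)\big).$$

A row is *cleared at level $r$* if its score at some visited scale $k$ is at least $r+\ell_{ik}$.

**Algorithm 2: Audit$(r)$**, called with increasing integers $r\ge1$.

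While some row $i\ne\hat\imath$ is not cleared at level $r$:

1. Take the smallest $k<D$ that $i$ has not visited, or at which it has won fewer than $r+\ell_{ik}$ duels. If there is none, take $k=D$.
2. Let $i$ duel the learner of scale $k$, at scale $k$ with threshold $z-\epsilon_k/2$.
3. Charge $4^k$. If the total charge over all calls exceeds $c_1B$, return *fail*.

When every such row is cleared, return *pass*.

**Lemma 7.** *For a suitable universal $c_1$, an audit makes $O(B)$ pulls in total and has the following properties on $\mathcal G(a,b)$.*

*(i) If $\hat\imath\ne i^*$ and $\min_j\mu_{\hat\imath j}\ge z-\epsilon_D/4$, then Audit$(r)$ is called and passes with probability $O(e^{-14r})$.*

*(ii) Suppose that $\hat\imath=i^*$, $|z-v|\le\epsilon_D/16$, $n_D(a)=0$, and every $C_k$ contains $j^*$. If $\Gamma(a)\le B$ and $r^*H(a)\le B$, then the probability that a call with $r\le r^*$ fails is at most $0.01$.*

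*Proof.* The total charge is at most $(c_1+1)B$, which bounds the pulls.

(i) For every $j$ we have $\mu_{i^*j}\ge v\ge\mu_{\hat\imath j^*}\ge z-\epsilon_D/4$. So Lemma 3 applies to $i^*$ at every scale. Let $q_k$ be its rank among the visitors of scale $k$, or zero if it never visits. Its offset is fixed before its first duel there. Hence it is ever cleared at level $r$ with probability at most

$$e^{-14r}\,\mathbb E\sum_kq_k4^k/B\le(c_1+1)e^{-14r}.$$

(ii) Consider only the calls with $r\le r^*$. At scale $k$, let $P_k$ be the number of visitors, $N_k$ the number of duels, and $X_k$ the number of duels won by rows. For a visitor $i$, let $\rho_{ik}$ be the level of its last duel there. Put

$$\Lambda_k=\sum_i(\rho_{ik}+\ell_{ik})\ge P_k,\qquad G_k=\sum_{q\le n_k(a)}\Big(r^*+\log\big(1+B/(q4^k)\big)\Big).$$

*Counting duels.* Let $k<D$. Before the last duel of row $i$ at scale $k$, both its score and its number of wins are below $\rho_{ik}+\ell_{ik}$. So it plays at most $4(\rho_{ik}+\ell_{ik})$ duels there. It follows that $N_k\le4\Lambda_k$, and that the rows which are not bad at scale $k$ play at most $4G_k$ duels. Comparing the learner with $j^*$ in Lemma 4 gives

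$$\mathbb EX_k\le2\zeta\,\mathbb EN_k+4G_k+2|C_k|/\zeta.\tag{6}$$

At scale $D$ all audited rows are bad, so (6) holds with $G_D=0$. The scores there sum to $N_D-\frac54X_D\le2\Lambda_D$. Hence $\mathbb EN_D\le4\mathbb E\Lambda_D+5|C_D|/\zeta$.

*Moving to the next scale.* Every visitor $i$ of scale $k+1$ has won at least $\rho_{i,k+1}+\ell_{ik}\ge1$ duels at scale $k$. In particular $P_{k+1}\le X_k$. If $i$ is the $q$-th visitor of scale $k+1$, then $\ell_{i,k+1}\le\ell_{ik}+\log(P_k/q)$. Therefore

$$\Lambda_{k+1}\le X_k+P_{k+1}\log\frac{eP_k}{P_{k+1}}\le X_k+3P_{k+1}+\frac{P_k}{16}\le4X_k+\frac{\Lambda_k}{16}.$$

With (6), this yields

$$\mathbb E\Lambda_{k+1}\le\tfrac18\mathbb E\Lambda_k+16G_k+8|C_k|/\zeta,\qquad\Lambda_0\le G_0.$$

*Summing.* Multiply by $4^{k+1}$ and sum over $k$. The expected charge satisfies

$$\sum_k4^k\mathbb EN_k\lesssim\sum_k4^kG_k+B.$$

With $r=r^*$ in $\phi$, we have $4^kG_k\le2\phi(4^kn_k(a))$. Also $4^kn_k(a)=\sum_{h\ge k}4^{k-h}H_h(a)$. By (5) and (4), $\sum_k4^kG_k\lesssim\Phi(a)\le3B$. The expected charge is thus $O(B)$, with a constant that does not depend on $c_1$. Choose $c_1$ by Markov's inequality. □

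### 4.4. Race-and-Audit

#### 4.4.1. Algorithm

**Algorithm 3: Race-and-Audit$(\delta)$.** For $B=2,4,8,\dots$:

1. If $N=\lfloor B/(mn)\rfloor\ge1$, pull every arm $N$ times. Stop and recommend *none* if the averages $\bar\mu$ of these pulls satisfy
$$\min_j\max_i\bar\mu_{ij}-\max_i\min_j\bar\mu_{ij}>2\sqrt{2\log(4mnB/\delta)/N}.$$
2. Run Attempt$(B)$ on the game. If it is abandoned, run it on the transposed game.

**Attempt$(B)$.**

- **A1.** Run Race$([m],[n],B,1)$. Let the *leader* $\hat\imath$ be any remaining row.
- **A2.** Run Race$(\{\hat\imath\},[n],B,1)$ seven times, and select a run of least depth $D$. Abandon if $D=-1$. Otherwise set up an audit with the sets $C_0,\dots,C_D$ and the estimate $z=z_D$ of that run.
- **A3.** For rounds $r=1,2,\dots$, with $T=2^rB$:
  - **(a)** Run Race$(\{\hat\imath\},[n],T,r)$. If only one column $\hat\jmath$ remains, run Race$([m],\{\hat\jmath\},T,r)$. If only $\hat\imath$ then remains, the round is *confirmed*.
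  - **(b)** If the round is confirmed, repeat both races with $\log(T/\delta)$ in place of $r$. If they again leave only $\hat\jmath$ and only $\hat\imath$, stop and recommend $(\hat\imath,\hat\jmath)$.
  - **(c)** If the round is not confirmed, run $100r$ copies of Race$(\{\hat\imath\},[n],B,1)$. A copy *approves* if it completes phase $D$ with estimate at least $z-\epsilon_D/8$. Abandon if fewer than a quarter approve, or if Audit$(r)$ fails.

The vote in (c) checks the hypothesis of Lemma 7(i) using only pulls in the leader's row.

#### 4.4.2. δ-PAC

**Theorem 2.** *Algorithm 3 is δ-PAC for every $\delta\in(0,1)$.*

*Proof.* A game has a NE exactly when $\min_j\max_i\mu_{ij}=\max_i\min_j\mu_{ij}$. By a union bound over the arms, line 1 wrongly recommends *none* with probability at most $\sum_B\delta/(2B)=\delta/2$.

If both races in (b) are sound, the recommended arm is a NE. Each is unsound with probability at most $(\delta/T)^3/100$. The sum over all rounds and attempts is below $\delta/2$.

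Suppose that there is no NE. Passing level $r$ takes at least $r$ duels, so the audit cannot pass when $r>c_1B$. Such a round is survived only if it is confirmed, which requires an unsound race. Thus every attempt ends almost surely. The test in line 1 succeeds with probability tending to one as $B$ grows, so the algorithm stops.

For a strict NE, termination follows from Theorem 3. □

#### 4.4.3. Sample complexity

Let the game be in $\mathcal G(a,b)$. Each attempt uses fresh pulls, so the following lemmas hold conditionally on its being started.

**Lemma 8.** *Given a leader $\hat\imath\ne i^*$, Attempt$(B)$ makes $O(B)$ pulls in expectation. Given $\hat\imath=i^*$, it wastes $O(B)$ pulls in expectation.*

*Proof.* Steps A1, A2 and the audit make $O(B)$ pulls. Round $r$ makes $O(2^rB)$ further pulls. Condition on A1 and A2.

Let $\hat\imath\ne i^*$. Round $r$ is confirmed only if one of its races is unsound, which has probability $O(e^{-3r})$. For unconfirmed rounds there are two cases.

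- If $\min_j\mu_{\hat\imath j}<z-\epsilon_D/4$, a sound copy never approves. Each copy therefore approves with probability below $0.0005$. By Hoeffding's inequality, the vote passes with probability at most $e^{-12r}$.
- Otherwise, Lemma 7(i) applies.

So round $r+1$ is reached with probability $O(e^{-3r})$, and $\sum_r2^re^{-3r}<\infty$.

Let $\hat\imath=i^*$. Apart from the audit, round $r$ wastes pulls only if $\hat\jmath\ne j^*$. This has probability $O(e^{-3r})$, and the same sum applies. □

**Lemma 9.** *There is a universal $c_2$ with the following property. If $B\ge c_2(\Gamma(a)+\Gamma(b\vee\alpha))$ and $r^*H(a)\le B$, then with probability at least $0.95$ the leader is $i^*$ and the attempt is not abandoned before the end of round $r^*$.*

*Proof.* By (4), Lemma 5 and Lemma 6(i), a large $c_2$ ensures the following. The race in A1 is sound and has depth at least $K+2$, except with probability $0.001$. The same holds for each race in A2 when $\hat\imath=i^*$. Thus $\hat\imath=i^*$ except with probability $0.005$. The hypotheses of Lemma 7(ii) then hold except with a further probability $0.007$. Under them the audit fails by level $r^*$ with probability at most $0.01$.

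It remains to treat the votes. Let $D^\circ$ be the largest depth that Race$(\{i^*\},[n],B,1)$ reaches with probability at least $1/2$. Then $P(D>D^\circ)\le2^{-7}$. Suppose that $D\le D^\circ$ and the selected run is sound. Every sound copy of depth at least $D$ approves, so each copy approves with probability at least $0.4995$. By Hoeffding's inequality, some vote fails with probability at most $\sum_re^{-12r}$.

These failure probabilities sum to less than $0.05$. □

**Theorem 3.** *For all $a,b$, every game in $\mathcal G(a,b)$ and every $\delta\in(0,1)$, Algorithm 3 satisfies*

$$\mathbb E[N_w]\lesssim W(a,b),\qquad\mathbb E[\tau]\lesssim H\log(1/\delta)+H\log^2H,$$

*where $H=H(a)+H(b)$. The first bound also holds with the players exchanged.*

*Proof.* **Waste.** Let $B\ge c_3W(a,b)$, with $c_3$ fixed below, and put $\kappa=1+\Gamma(b)/B$. Then $\Gamma(a),\Gamma(b)\le\kappa B$. Suppose that the leader is $i^*$. By Lemma 5, Lemma 6(ii) and (4), round $r$ is unconfirmed with probability

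$$O\Big(e^{-3r}+r\kappa2^{-r}+\sqrt{\kappa2^{-r}}\Big).$$

Take $r^*=\lceil2\log_2\kappa\rceil+c_4$ with a large universal integer $c_4$. Then these probabilities sum to at most $0.05$ over $r>r^*$.

Since $B\ge H(a)$, we have $r^*H(a)\lesssim W(a,b)$. So Lemma 9 applies if $c_3$ is large. Confirmed rounds never abandon, and hence the attempt is abandoned with probability at most $0.1$.

Once $B\ge c_3W(a,b)$, each further doubling therefore occurs with conditional probability at most $0.1$. It follows that

$$\mathbb E\Big[\sum_{\text{budgets used}}B\Big]\lesssim W(a,b).\tag{7}$$

Line 1 makes at most $B$ pulls, and Lemma 8 covers both attempts. This proves the first bound. The argument applies equally to the transposed attempt.

**Total pulls.** By (7) and Lemma 8, all pulls outside the rounds of attempts with a correct leader number $O(W)=O(H\log H)$ in expectation. Among the remaining rounds, call a round *long* if $T\ge c_5H\log H$, for a large universal $c_5$. The other rounds cost $O(H\log H)$ per attempt and occur in $O(\log H)$ attempts.

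By Lemmas 5 and 6(ii) and the second bound in (4), a long round is unconfirmed with probability at most $e^{-3r}/50+O(H\log T/T)$. These probabilities sum to at most $1/2$ within an attempt. So at most two attempts with a correct leader reach a long round, in expectation.

Once $T$ exceeds a large constant times $H\log(H/\delta)$, the same bounds show that all four races of a round succeed with probability at least $0.9$. The algorithm then stops. The long rounds of one attempt thus cost $O(B+H\log(H/\delta))$ in expectation. Adding the contributions and using (7) proves the second bound. □

Theorems 1 and 3 establish (1). Since Algorithm 3 attains the bound without knowing $a$ or $b$, knowledge of these lists reduces the minimax waste by at most a constant factor.

## 5. Examples and Consequences

The table evaluates (1), up to constants, for several lists of gaps with $\beta\le\alpha$.

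| Gaps | $H$ | Minimax waste |
|---|---|---|
| $2\times2$ game | $\beta^{-2}$ | $\alpha^{-2}\log(e\alpha/\beta)$ |
| all equal to $\alpha$ | $(m+n)\alpha^{-2}$ | $(m+n)\alpha^{-2}$ |
| $n\times n$, rows $\alpha$, columns $\beta$ | $n\beta^{-2}$ | $n\alpha^{-2}\log(e\alpha/\beta)$ |
| $a=b$, with $4^{L-k}$ gaps of each scale $k<L$ | $L4^L$ | $L4^L\log(eL)$ |

**Dueling bandits.** A Condorcet winner with gaps $\Delta$ is a strict NE of the preference matrix, with $a=b=\Delta$. Delete line 1 and step (b) from Algorithm 3, so that it never stops. The proof of the waste bound is unchanged. Over an infinite horizon, the expected number of comparisons that do not involve the winner is $O(\Gamma(\Delta))$. No assumption on the other pairs is needed.

**Mistakes of one player.** For a policy that never stops, let $M(T)$ count those of its first $T$ pulls that lie outside row $i^*$. Define

$$F(T)=\Gamma(a)+\Gamma(b\vee\alpha)+H(a)\log\big(1+T/H(a)\big).$$

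**Theorem 4.** *For all $a,b$ and $T\ge1$, with no condition on $\alpha$ and $\beta$, every policy has*

$$\sup_{\mathcal G(a,b)}\mathbb E[M(T)]\gtrsim\min\{T,F(T)\}.$$

*A single policy, independent of $a$, $b$ and $T$, has $\mathbb E[M(T)]\lesssim\min\{T,F(T)\}$ on $\mathcal G(a,b)$.*

*Proof.* For the lower bound, round the gaps as in Section 3. Naming the next arm in Lemma 2(i) gives a bound of order $\min\{T,\Gamma(b\vee\alpha)\}$. Lemma 2(ii) with $g=a$, applied to $\mu_{ij}=b_j-w_i$ where $b_0=0$, gives order $\min\{T,\Gamma(a)\}$.

For the logarithmic term, use $P$ and $Q_i$ from Theorem 1 with $\sigma=T$. Let $Y$ count all pulls in row $0$, and let $V$ be the supremum of $\mathbb E[M(T)]$. Then (3) holds, and it implies $V\gtrsim H(a)\log(1+T/H(a))$ as before.

For the upper bound, run only the untransposed attempts, for $B=2,4,\dots$. Let round $r$ consist of step (c) followed by $2^rB$ pulls in row $\hat\imath$. The proof of Lemma 8 shows that each attempt makes $O(B)$ pulls outside row $i^*$ in expectation.

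Apply Lemma 9 with $r^*=\lceil\log_2(1+T/B)\rceil$. Once $B$ exceeds a large constant times $F(T)$, the attempt lasts beyond time $T$ with probability at least $0.95$. Summing as in (7) completes the proof. □

Since $W(a,b)=F(\Gamma(b))$, formula (1) has a simple reading. The waste equals the number of mistakes that the player with the larger minimum gap must make during the time needed to solve her opponent's problem.

## 6. Conclusions and Discussions

We have determined the minimax number of pulls outside the row and column of a strict NE, up to universal constants and for all lists of gaps. One parameter-free algorithm attains it. This answers the question of Zhou et al. (2017) about wasted pulls in terms of the gaps that govern certification.

The lower bound is a worst case over $\mathcal G(a,b)$. A particular game may be easier, because its arms outside $nei(s^*)$ can point to the equilibrium. The constants are large, and we make no claim about empirical performance. For games without a NE we prove only correctness and termination. The corresponding question for mixed equilibria, where a pull is wasted if both strategies lie outside the supports, is not addressed here.
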